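# Nonrobustness Sets of Clarke Normal Cones and Clarke Subdifferentials

Claude

*Autonomous unpublished manuscript*

We determine which subsets of $\mathbb R^n$ can be the set of points where the Clarke normal cone of a closed set fails to be robust, that is, outer semicontinuous. They are exactly the nowhere dense $G_\delta$ sets if $n=2$, and the nowhere dense $G_{\delta\sigma}$ sets if $n\ge3$. For Clarke subdifferentials of continuous functions of $n\ge2$ variables they are exactly the $G_{\delta\sigma}$ sets, so robustness can fail everywhere. For closed semialgebraic sets and continuous semialgebraic functions they are exactly the semialgebraic sets of codimension at least three and at least two, respectively. We apply these results to continuous lower level value functions of generalized semi-infinite programs.

## 1. Introduction

The Clarke normal cone of a closed set $A\subset\mathbb R^n$ is *robust* at $x\in A$ if
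$$\overline N_A(x)=\limsup_{y\to x,\ y\in A}\overline N_A(y).\tag{1}$$
Let $D(A)$ be the set of points of $A$ where (1) fails. For a continuous function $\phi:\mathbb R^n\to\mathbb R$, put similarly
$$D(\phi):=\Big\{x\ \Big|\ \overline\partial\phi(x)\ne\limsup_{y\to x}\overline\partial\phi(y)\Big\}.\tag{2}$$
These are the points at which one cannot pass to the limit in optimality conditions of Clarke type.

This difficulty arises in generalized semi-infinite programming (GSIP), whose constraint is $\phi(x)\le0$ with
$$\phi(x)=\sup\{g(x,y)\mid y\in Y(x)\},\qquad Y(x)=\{y\in\mathbb R^m\mid v(x,y)\le0\}.\tag{3}$$
Chen and Chen [1, Proposition 10] estimate Clarke subdifferentials of value functions that need not be Lipschitz. Their proof uses (1), which they secure by a pointedness assumption. They also recall Rockafellar's set $\{x\in\mathbb R^3\mid x_3=\pm x_1x_2\}$, for which (1) fails at exactly one point. We ask which sets can replace that point.

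Robustness under pointedness is due to Rockafellar [2, 3], and $D(\phi)=\emptyset$ for locally Lipschitz $\phi$ [4]. For later work in the pointed setting, see [5, 6]. A multifunction with closed graph, such as the limiting normal cone, is continuous outside a meager set [7, Theorem 5.55]. One might therefore expect (1) to hold at most boundary points. For semialgebraic sets this follows from the generic continuity theorem of Daniilidis and Pang [8].

Functions with prescribed Clarke subdifferentials are constructed in [9, 10]. They are locally Lipschitz, so their subdifferentials are robust. The model for our question is Zahorski's theorem [11] that the nondifferentiability sets of Lipschitz functions on $\mathbb R$ are exactly the $G_{\delta\sigma}$ null sets. We know of no earlier characterization of $D(A)$ or $D(\phi)$.

In this paper we prove that the possible sets are exactly the following.

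| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $D(A)$, $A$ closed | $\emptyset$ | nowhere dense $G_\delta$ | nowhere dense $G_{\delta\sigma}$ |
| $D(\phi)$, $\phi$ continuous | $\emptyset$ | $G_{\delta\sigma}$ | $G_{\delta\sigma}$ |
| $D(A)$, $A$ closed semialgebraic | $\emptyset$ | $\emptyset$ | semialgebraic, $\dim\le n-3$ |
| $D(\phi)$, $\phi$ continuous semialgebraic | $\emptyset$ | finite | semialgebraic, $\dim\le n-2$ |

Here a $G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets, and its complement is an $F_{\sigma\delta}$ set. We first treat general sets and functions, and also construct a planar set whose Clarke normal cone is robust nowhere. We then treat the semialgebraic case and return to (3).

## 2. Preliminaries

We follow [7, 12]. The regular normal cone $\widehat N_A(x)$ is the polar of the tangent cone. The limiting cone is $N_A(x)=\limsup_{y\to x}\widehat N_A(y)$, and $\overline N_A(x)=\operatorname{cl}\operatorname{co}N_A(x)$. The mapping $N_A$ has closed graph. It is also the outer limit of the proximal normals, which point to the centers of open balls that touch $A$ and lie in its complement. All three cones obey the usual transformation rule under $C^1$ diffeomorphisms.

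For continuous $\phi$, we write $\widehat\partial\phi$, $\partial\phi$, and $\partial^\infty\phi$ for the regular, limiting, and singular subdifferentials. The last two have closed graphs. By [12, Theorem 3.57],
$$\overline\partial\phi(x):=\{p\mid(p,-1)\in\overline N_{\operatorname{epi}\phi}(x,\phi(x))\}=\operatorname{cl}\operatorname{co}[\partial\phi(x)+\partial^\infty\phi(x)].\tag{4}$$
In particular, $x\in D(\phi)$ implies $(x,\phi(x))\in D(\operatorname{epi}\phi)$. A cone is *pointed* if no nonempty finite sum of its nonzero elements vanishes.

**Proposition 1** (see [3] and [1, Proposition 3]). *If $N_A(x)$ is pointed, then $x\notin D(A)$.*

**Proposition 2** (see [7, Corollary 8.47]). *Let continuous functions $\phi_k$ converge uniformly to $\phi$. Then $\operatorname{gph}\widehat\partial\phi$ lies in the closure of $\bigcup_k\operatorname{gph}\widehat\partial\phi_k$.*

We use the Tarski–Seidenberg theorem and $C^1$ cell decomposition freely, with $\dim\emptyset=-\infty$.

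**Proposition 3** (semialgebraic facts). *Let all sets and mappings below be semialgebraic.*

(i) *A closed-valued multifunction on a nonempty set $X$ is continuous relative to $X$ outside a set of dimension less than $\dim X$* [8].

(ii) *If $Z\subset\mathbb R^n$ and $\dim Z<n$, there is a direction in which every line meets $Z$ in a finite set* [15, Chapter 7].

(iii) *Let $S,S'$ be disjoint nonempty $C^1$ manifolds. For all $x\in S$ outside a set of dimension less than $\dim S$, every limit of normals to $S'$ at points tending to $x$ is normal to $S$ at $x$ (Whitney's condition* (a)*)* [13, 14].

(iv) *Every closed set is the zero set of a $C^1$ function* [14]. *A continuous function on a closed set has at most polynomial growth* [13, Proposition 2.6.2].

The second part of the next lemma uses the classical device of integrating a characteristic function, familiar from examples of large Clarke subdifferentials [3, 9].

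**Lemma 4.** *Let $B$ be an open ball, $\xi\ne0$ a vector, and $\delta>0$.*

(i) *There is a smooth $h$ with compact support in $B$ such that $0\le h\le\delta$, $\nabla h$ stays within $\delta$ of the segment $[0,\xi]$, and $\nabla h=\xi$ on a nonempty open set $V\subset\{h>0\}$.*

(ii) *There is a Lipschitz $\psi$ with compact support in $B$ and $0\le\psi\le\delta$ that is locally constant outside a compact nowhere dense set $K\subset B$. All its limiting subgradients lie within $\delta$ of $[0,\xi]$. Each of $0$ and $\xi$ is a regular subgradient at some point of $K$.*

*Proof.* (i) Take a smooth cutoff $0\le\chi\le1$, compactly supported in $B$ and equal to $1$ on a smaller ball. Take a smooth positive periodic $\beta$ with $-\delta/(2|\xi|)\le\beta'\le1$ and $\beta'=1$ on an interval. The function $h(x)=\eta\chi(x)\beta(\langle\xi,x\rangle/\eta)$ has gradient $\chi\beta'\xi+\eta\beta\nabla\chi$. It has the required properties for small $\eta>0$.

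(ii) Only countably many level sets of $h$ have interior points. Choose a compact set $T\subset h(V)$ of positive measure that avoids these levels and all rationals. Put
$$K=h^{-1}(T),\qquad \psi(x)=\operatorname{meas}(T\cap[0,h(x)]).$$
The set $K$ is compact. It contains no ball, since $h$ would be constant on that ball. The function $\psi$ is locally constant off $K$, and $\partial\psi(x)\subset[0,1]\nabla h(x)$. If $x\in V$ and $h(x)$ is a density point of $T$, then $\nabla\psi(x)=\xi$. Finally, a boundary point of $\{\psi=0\}$ minimizes $\psi$ and belongs to $K$. □

**Lemma 5.** *Let $U\subset\mathbb R^d$ be open and semialgebraic.*

(i) *For every positive continuous semialgebraic $\delta$ on $U\times(0,1]$, there are an integer $N\ge1$ and a positive continuous semialgebraic $\delta_0$ on $U$ with $\delta(s,t)\ge\delta_0(s)t^N$.*

(ii) *For every positive continuous semialgebraic $\varepsilon$ on $U$, there is a positive semialgebraic $C^1$ function $b$ with $b+|\nabla b|\le\varepsilon$.*

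*Proof.* Let $\rho_0$ be a semialgebraic $C^1$ function with zero set $\mathbb R^d\setminus U$, and put $\rho=\rho_0^2/((1+\rho_0^2)(1+|s|^2))$. The graph of $1/(\rho(s)t)$ over $U\times(0,1]$ is closed, and $|s|,t\le1/(\rho t)$. Polynomial growth of $1/\delta$ on this graph gives $\delta\ge c\rho^Nt^N$ with $c>0$. For (ii), apply this to $\varepsilon/(1+|\nabla\rho|)$ and take a small multiple of $\rho^{N+1}$. □

Given nonempty closed sets $F_1,F_2,\dots$, choose a countable dense subset of each. A *schedule* is a sequence $(j_i,x_i)$ that lists infinitely often every pair $(j,x)$ with $x$ in the chosen subset of $F_j$. We call $j_i$ the *label* of $i$. If $\emptyset\ne B_i\subset B(x_i,1/i)$, then, as $i\to\infty$, the sets $B_i$ with label $j$ accumulate exactly on $F_j$.

## 3. Main Results

We begin with the restrictions on $D(A)$ and $D(\phi)$.

**Proposition 6** (necessary conditions). *Let $A\subset\mathbb R^n$ be closed and $\phi:\mathbb R^n\to\mathbb R$ continuous.*

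(i) *Both $D(A)$ and $D(\phi)$ are $G_{\delta\sigma}$ sets, and $D(A)$ is nowhere dense.*

(ii) *If $n=2$, then $D(A)$ is a $G_\delta$ set.*

(iii) *If $n=1$, then $D(A)=D(\phi)=\emptyset$.*

*Proof.* (i) Let $\Psi$ be $\operatorname{co}N_A$ or $\operatorname{co}(\partial\phi+\partial^\infty\phi)$. By Carathéodory's theorem, its graph is a continuous image of a closed subset of a Euclidean space, so it is $\sigma$-compact. Hence, for open $U$,
$$J(U):=\{x\mid\operatorname{cl}\Psi(x)\cap U\ne\emptyset\}=\{x\mid\Psi(x)\cap U\ne\emptyset\}\tag{5}$$
is an $F_\sigma$ set. The nonrobustness set of $\operatorname{cl}\Psi$ is the union of the $G_\delta$ sets $\operatorname{cl}J(U)\setminus J(V)$ over rational open balls with $\operatorname{cl}U\subset V$. Also, $D(A)$ lies in the nowhere dense set $\operatorname{bd}A$.

(ii) Let $T$ consist of the points where $N_A(x)$ contains a line and $\overline N_A(x)\ne\mathbb R^2$. The first condition is closed. The second fails exactly when $\pm e_1,\pm e_2\in\operatorname{co}N_A(x)$, which is an $F_\sigma$ condition. Thus $T$ is a $G_\delta$ set.

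At a point of $D(A)$, the cone $N_A(x)$ is not pointed and lies in a half-plane. It therefore contains the boundary line of that half-plane, so $D(A)\subset T$.

On $T$ the line $\ell(x)\subset N_A(x)$ is unique. It is continuous because $N_A$ has closed graph. Cover $T$ by the two relatively open sets where $\ell$ is not horizontal and not vertical, respectively. On each choose a continuous unit vector $e(x)\perp\ell(x)$.

Put $G(x)=\limsup_{y\to x}\overline N_A(y)$, a mapping with closed graph. We claim that $x\in T$ belongs to $D(A)$ exactly when, for $e=e(x)$ or $e=-e(x)$,
$$e\in G(x),\qquad \langle e,w\rangle\le0\quad\text{for all }w\in N_A(x).\tag{6}$$
The first condition is relatively closed and the second is relatively $G_\delta$, so the claim proves (ii).

Clearly (6) implies $x\in D(A)$. Conversely, let $x\in D(A)$. Then $G(x)$ contains a unit vector $w$ in an open half-plane $\{\langle e,\cdot\rangle>0\}$, $e=\pm e(x)$, that misses $N_A(x)$. Approximate $w$ by unit vectors $w_k\in\operatorname{co}N_A(y_k)$ with $y_k\to x$. Each $w_k$ lies on an arc of the unit circle, possibly degenerate, that is contained in $\overline N_A(y_k)$ and has endpoints in $N_A(y_k)$. A subsequence of these arcs converges to an arc in $G(x)$ that contains $w$ and has endpoints in $N_A(x)$. This arc must contain the whole half-circle $\{\langle e,\cdot\rangle>0\}$, and hence $e$.

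(iii) Every cone in $\mathbb R$ is convex, so $\overline N_A=N_A$. If $\partial^\infty\phi(x)\ne\mathbb R$, Proposition 1 applies to the epigraph. If $\partial^\infty\phi(x)=\mathbb R$ and $\partial\phi(x)\ne\emptyset$, then $\overline\partial\phi(x)=\mathbb R$.

In the remaining case, fix $M>0$. On some open interval about $x$, no regular subgradient lies in $[-M,M]$. There, a point with a negative regular subgradient cannot lie strictly to the left of one with a positive regular subgradient, since a local minimum would lie between them. Both signs accumulate at $x$, so only one sign occurs on each side of $x$. By (4), $\overline\partial\phi(y)$ misses $(-M,M)$ throughout the interval. The outer limit at $x$ is therefore empty. □

**Theorem 7** (closed sets). *A set $E\subset\mathbb R^n$ equals $D(A)$ for some closed $A\subset\mathbb R^n$ if and only if it is empty ($n=1$), a nowhere dense $G_\delta$ set ($n=2$), or a nowhere dense $G_{\delta\sigma}$ set ($n\ge3$).*

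*Proof.* Only sufficiency for $E\ne\emptyset$ remains. If $n\ge3$, write $E$ as an increasing union of $G_\delta$ sets $E_l$ and put $w_l=e_1+e_2/l$. If $n=2$, put $E_l=E$ and $w_l=e_1$. Define
$$C=\mathbb Re_n+\operatorname{cl}\operatorname{cone}\{w_l\mid l\ge1\},$$
where cone denotes the convex conic hull, with $\operatorname{cone}\emptyset=\{0\}$.

Adjoin to $\operatorname{cl}E$ a sequence of points outside it that accumulates exactly on $\operatorname{cl}E$. The resulting set $Z$ is closed and nowhere dense, and $Z\setminus E$ is dense in $Z$. Write $Z\setminus E_l=\bigcup_kF_{lk}$ with nonempty closed $F_{lk}$. Enumerate the pairs $(l,k)$ by $j$, put $F_j=F_{lk}$ and $\xi_j=w_l/j$, and take a schedule.

Choose successively disjoint closed balls $B_i\subset B(x_i,1/i)\setminus Z$. Inside $B_i$ place a translate $H_i$ of
$$\{(x',x_n)\mid0<x_n<h_i(x')\},$$
where $h_i$ comes from Lemma 4(i) in $\mathbb R^{n-1}$ with $\xi=\xi_{j_i}$ and sufficiently small $\delta\le1/i$. Let $A=\mathbb R^n\setminus\bigcup_iH_i$.

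The holes $H_i$ form a locally finite family off $Z$. On their boundaries, $N_A$ is the ray generated by $e_n$, the ray generated by $(\nabla h_i,-1)$, or, where $h_i=0$, the line $\mathbb Re_n$. Thus $\overline N_A=N_A$ on $A\setminus Z$, and $D(A)\subset Z$.

An open ball in the complement of $A$ lies in a single hole. Nonzero proximal normals therefore occur only on the boundaries of holes. Consider a convergent sequence of such normals at points tending to $x\in Z$. The indices of the holes tend to infinity, and along a subsequence one of two cases occurs.

* The label is a constant $j$. Then $x\in F_j$ and the limit lies in $\mathbb Re_n+\mathbb R_+\xi_j$.
* The labels tend to infinity. Then the limit lies in $\mathbb Re_n$.

Conversely, $\xi_j-e_n\in N_A(x)$ for $x\in F_j$. Holes accumulate on $Z\setminus E$, hence on $Z$, so $\pm e_n\in N_A(x)$ throughout $Z$. We obtain
$$\overline N_A(x)=\mathbb Re_n+\operatorname{cl}\operatorname{cone}\{w_l\mid x\notin E_l\},\qquad x\in Z.\tag{7}$$
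This cone equals $C$ for $x\notin E$. For $x\in E$ it omits $e_1\in C$.

At $x\in Z$, limits of Clarke normals from $A\setminus Z$ lie in $N_A(x)\subset C$. Since $Z\setminus E$ is dense in $Z$, (7) shows that the outer limit in (1) equals $C$. Hence $D(A)=E$. □

For example, the rational points of the segment $[0,e_1]$ form a nonrobustness set in $\mathbb R^3$ but not in $\mathbb R^2$. Its irrational points form one in both spaces.

For functions, nowhere density is no longer required.

**Theorem 8** (continuous functions). *Let $n\ge2$. A set $E\subset\mathbb R^n$ equals $D(\phi)$ for some continuous $\phi:\mathbb R^n\to\mathbb R$ if and only if it is a $G_{\delta\sigma}$ set. In that case $\phi$ can be chosen so that*
$$e_1\in\overline\partial\phi(x)\iff x\notin E.\tag{8}$$
*Given any nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, one can also require $|\phi(x)-\phi(y)|\le\omega(|x-y|)$ for $x\ne y$.*

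*Proof.* Necessity is Proposition 6. For sufficiency, write $E$ as an increasing union of $G_\delta$ sets $E_l$. Choose pairwise disjoint countable dense sets $Q_l$ and put $G_l=(\mathbb R^n\setminus E_l)\cup Q_l$. Each $G_l$ is a dense $F_\sigma$ set, and $x$ lies in infinitely many of them exactly when $x\notin E$. Put
$$c_l=1-1/l,\qquad a(x)=\sup(\{0\}\cup\{c_l\mid x\in G_l\}).$$
Then $a(x)=1$ exactly when $x\notin E$.

Write $G_l=\bigcup_kF_{lk}$ with nonempty closed $F_{lk}$. Enumerate the triples $(l,k,\pm)$ by $j$, set
$$F_j=F_{lk},\qquad \xi_j=c_le_1\pm je_n,$$
and take a schedule.

We construct functions $\psi_i$ and compact nowhere dense sets $K_i$ successively. Choose a closed ball in $B(x_i,1/i)\setminus\bigcup_{r<i}K_r$ and apply Lemma 4(ii) in its interior with $\xi=\xi_{j_i}$. Take $\delta<\min\{2^{-i},1/l\}$, where $l$ belongs to the label $j_i$, so small that
$$\psi_i\le2^{-i}\operatorname{dist}(\cdot,K_r)^2\quad(r<i),\qquad|\psi_i(x)-\psi_i(y)|\le2^{-i}\omega(|x-y|).\tag{9}$$
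The second requirement can be met because $|\psi_i(x)-\psi_i(y)|\le\min\{\delta,(|\xi_{j_i}|+1)|x-y|\}$. The series $\phi=\sum_i\psi_i$ converges uniformly and has modulus $\omega$.

The sets $K_i$ are disjoint. Put $P(x)=\partial\psi_i(x)$ for $x\in K_i$, and $P(x)=\{0\}$ if $x$ lies in no $K_i$. We claim that
$$\overline\partial\phi(x)=\operatorname{co}\big(\{0,a(x)e_1\}\cup P(x)\big)+\mathbb Re_n.\tag{10}$$

Near a point of $K_i$ the earlier summands are constant, and by (9) the sum of the later ones vanishes to second order. Hence $\widehat\partial\phi=\widehat\partial\psi_i$ on $K_i$. The sets $K_i$ accumulate everywhere, so Lemma 4 gives $0\in\partial\phi(x)$ for all $x$. It follows that $P(x)\subset\partial\phi(x)$. Likewise $\xi_j\in\partial\phi(x)$ for $x\in F_j$. Approaching any $x$ by points of $G_l$ with $l\to\infty$, we find $\pm e_n\in\partial^\infty\phi(x)$. By (4), this proves "$\supset$" in (10).

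For the reverse inclusion, apply Proposition 2 to the partial sums. Every nonzero $p\in\partial\phi(x)$ is a limit of vectors $p_k\in\widehat\partial\psi_{i_k}(y_k)$ with $y_k\in K_{i_k}$ and $y_k\to x$. Along a subsequence one of three cases occurs.

* The index $i_k$ is constant. Then $p\in P(x)$.
* The index tends to infinity and the label is a constant $j$. Then $x\in F_j$ and $p\in[0,\xi_j]$.
* The labels tend to infinity. Then $p_k=t_k\xi_{j_{i_k}}+o(1)$ with $t_k\to0$, so $p\in\mathbb Re_n$.

Unbounded sequences $p_k$ require labels tending to infinity, and their limiting directions are $\pm e_n$. Thus $\partial^\infty\phi(x)=\mathbb Re_n$. The right side of (10) is closed and convex, so (10) follows.

Now let $y_k\to x$. Along a subsequence, either all $y_k$ lie in one $K_i$, or the sets $P(y_k)$ lie within $o(1)$ of $[0,e_1]+\mathbb Re_n$. In the first case $\limsup_kP(y_k)\subset P(x)$. All these sets are uniformly bounded modulo $\mathbb Re_n$. Therefore
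$$\limsup_{y\to x}\overline\partial\phi(y)\subset\operatorname{co}\big(\{0,e_1\}\cup P(x)\big)+\mathbb Re_n.\tag{11}$$
If $x\notin E$, the right side equals $\overline\partial\phi(x)$, so robustness holds.

If $x\in E$, then $a(x)<1$. Since $\delta<1/l$, every element of $P(x)$ has first coordinate less than $1$. Thus $e_1\notin\overline\partial\phi(x)$. But $c_le_1\in\overline\partial\phi(y)$ for all $y$ in the dense set $G_l$, so $e_1$ belongs to the outer limit. This proves $D(\phi)=E$ and (8). □

With $E=\mathbb R^2$ we obtain an epigraph in $\mathbb R^3$ for which (1) fails at every boundary point. For general closed sets this already happens in the plane.

**Theorem 9** (a nowhere robust planar set). *There is a nonempty closed set $A\subset\mathbb R^2$ such that, at every $x\in A$, the cone $\overline N_A(x)$ is a line or a half-plane while $\limsup_{y\to x}\overline N_A(y)=\mathbb R^2$.*

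*Proof.* A *lens* is a set
$$\{x\mid c+qx_1<x_2<c+qx_1+h(x_1)\},$$
where $h\ge0$ is smooth and $\{h>0\}$ is a bounded interval. We construct lenses with disjoint closures while successively modifying a continuous function $\sigma:\mathbb R^2\to\mathbb R$, initially zero.

Run through all pairs consisting of a rational open disc and a sign $\epsilon=\pm1$. At step $k$, do nothing if the disc is covered by the closures of earlier lenses. Otherwise, choose in it a small disc $B$ missing those closures, and let $q$ be the current value of $\sigma$ at its center. Place a lens with slope $q$ and closure in $B$, so small and thin that $|\sigma-q|+|h'|+h\le2^{-k}$ on its boundary. By Tietze's theorem, we can change $\sigma$ inside $B$ by at most $2^{-k}$ so that
$$\sigma=q\ \text{ on the lower arc},\qquad \sigma=q+h'-\epsilon h\ \text{ on the upper arc}.\tag{12}$$
The two prescriptions agree at the tips.

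The modifications converge uniformly, and the limit $\sigma$ satisfies (12) for every lens. Let $A$ be the complement of the union of the lenses, and put $\nu(x)=(\sigma(x),-1)$. As in Theorem 7, nonzero proximal normals occur only on the lens boundaries. They are the positive multiples of $-\nu$ on the open lower arcs and of $\nu+\epsilon he_1$ on the open upper arcs.

An open disc meeting $A$ cannot be covered by finitely many of the disjoint closed lenses. Indeed, by connectedness it would lie in one of them, and hence in its interior. Thus lenses of both signs and arbitrarily large index accumulate at every $x\in A$.

Along such lenses $h\to0$, so their normals contribute exactly $\mathbb R\nu(x)$ to $N_A(x)$. Consequently, $\overline N_A(x)=\mathbb R\nu(x)+\mathbb R_+\epsilon e_1$ on an open upper arc, and $\overline N_A(x)=\mathbb R\nu(x)$ elsewhere. Both kinds of half-plane accumulate at every point of $A$, so the outer limit is $\mathbb R^2$. □

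In the semialgebraic case only finitely many holes are available. We attach to each stratum a family of copies of the following model.

Fix integers $k,N\ge1$ and $q\in\{1,2\}$. For $z\in\mathbb R^k$ and $0<t<1$, put
$$\alpha(t)=t^q(1-t)^2,\qquad \theta(t)=t(1-t),\qquad \mu(z,t)=\alpha(t)-\frac{|z|}{\theta(t)^N}.$$
Extend $\mu_+=\max\{\mu,0\}$ by zero to all $t\in\mathbb R$. This gives a continuous semialgebraic function. Define
$$H=\{(z,t,u)\mid0<|u|<\mu_+(z,t)\},\qquad X=\mathbb R^{k+2}\setminus H,\qquad X^+=\operatorname{epi}\mu_+.$$
Then
$$W:=\operatorname{cl}H\subset\{0\le t\le1,\ |z|\le t^N,\ |u|\le t\}.\tag{13}$$
We write normals as $(p,\tau,\sigma)$.

**Lemma 10.** *The sets $X$ and $X^+$ have the following properties.*

(i) *There is a constant $C$ such that all their Clarke normals satisfy $|\tau|\le C(|p|+|\sigma|)$.*

(ii) *$\overline N_X(0)=\{\tau=0\}$ and $\overline N_{X^+}(0)=\{\tau=0,\ \sigma\le0\}$.*

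(iii) *If $q=2$, then $D(X)=D(X^+)=\emptyset$. If $q=1$, both sets equal $\{0\}$, and $(0,1,-1)$ is a limit of Clarke normals at points of $W$ tending to $0$.*

*Proof.* Put $\kappa=\partial\mu/\partial t$. On $\{\mu\ge0\}$ we have $|\kappa|\le|\alpha'|+N\alpha/\theta$. Thus $\kappa$ is bounded there and tends to zero as $t\to1$. If $q=2$, it also tends to zero as $t\to0$. For $z\ne0$ we have $\nabla\mu=(-\theta^{-N}z/|z|,\kappa)$.

Apart from the two *ends* $(0,0,0)$ and $(0,1,0)$, there are three kinds of boundary point.

* *Flat points.* Here the set is locally a hyperplane or a half-space. Its normals are multiples of $e_u$, and robustness is clear.
* *Roof points*, where $|u|=\mu>0$. The limiting normals are the nonnegative multiples of $(-\theta^{-N}\zeta,\kappa,-\operatorname{sign}u)$. Here $\zeta=z/|z|$ if $z\ne0$, and $\zeta$ is any unit vector if $z=0$. The cone is pointed, so robustness holds.
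* *Rim points*, where $u=\mu=0$ and hence $z\ne0$. The Clarke cone of $X$ is $\mathbb Re_u+\mathbb R_+(\nabla\mu,0)$. That of $X^+$ is generated by $-e_u$ and $(\nabla\mu,-1)$. These cones vary continuously along the rim, and $\overline N=N$ at nearby points off the rim. So robustness holds.

All limiting normals at these points satisfy
$$|\tau|\le|\kappa|\theta^N|p|,\tag{14}$$
with $\tau=0$ at flat points. The Clarke normals do too, except at roof points with $z=0$, where $|\tau|=|\kappa||\sigma|$.

At either end, the support of $\mu_+$ is a cusp about the $t$-axis. The tangent cone of $X$ there is the whole space, and that of $X^+$ is $\{u\ge0\}$. Together with (14), this shows that limiting normals at the ends have $\tau=0$. They include all $(p,0,0)$ and $-e_u$, and for $X$ also $e_u$. This proves the formulas in (ii) at both ends, and (i) follows.

The same estimates give robustness at an end where $\kappa\to0$. If $q=1$, the Clarke normals $(0,\alpha'(t),-1)$ at $(0,t,\alpha(t))$ tend to $(0,1,-1)$ as $t\downarrow0$. This proves (iii). □

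**Theorem 11** (semialgebraic sets and functions). *Let $E\subset\mathbb R^n$.*

(i) *$E=D(A)$ for some closed semialgebraic $A\subset\mathbb R^n$ if and only if $E$ is semialgebraic and $\dim E\le n-3$.*

(ii) *$E=D(\phi)$ for some continuous semialgebraic $\phi:\mathbb R^n\to\mathbb R$ if and only if $E$ is semialgebraic and $\dim E\le n-2$.*

*Proof.* *Necessity.* The sets $D(A)$ and $D(\phi)$ are semialgebraic by the Tarski–Seidenberg theorem. Outside a closed semialgebraic set $\Sigma\subset\operatorname{bd}A$ of dimension at most $n-2$, the boundary of $A$ is a $C^1$ hypersurface. Near a point of $A\setminus\Sigma$, the set $A$ is therefore the whole space, a hypersurface, or one side of a hypersurface. Thus $\overline N_A=N_A$ off $\Sigma$.

It follows that (1) can fail only at points of $\Sigma$ where the restriction of $\overline N_A$ to $\Sigma$ is discontinuous. Proposition 3(i) gives $\dim D(A)\le n-3$. Applying this to $\operatorname{epi}\phi\subset\mathbb R^{n+1}$ gives $\dim D(\phi)\le n-2$.

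We prove sufficiency in (i) in three steps, and then adapt the construction to (ii). Assume $E\ne\emptyset$.

*Step 1 (stratification).* Let $Z=\operatorname{cl}E$. Apply Proposition 3(ii) to $Z$, and then to its projection along the direction obtained. After an orthogonal change of coordinates, every translate of a coordinate plane $\Pi=\operatorname{span}\{e_t,e_u\}$ meets $Z$ in a finite set. For $x\in Z$, put
$$\lambda(x)=\min\{1,\operatorname{dist}(x,(Z\cap(x+\Pi))\setminus\{x\})\}>0.$$
Partition $Z$ into finitely many semialgebraic $C^1$ manifolds $S_1,S_2,\dots$ such that:

* each $S_j$ lies in $E$ or misses $E$, and $\lambda$ is continuous on it;
* each union $S_1\cup\dots\cup S_j$ is closed;
* Whitney's condition (a) holds for all pairs of strata;
* each $S_j$ is the graph of a $C^1$ map over an open subset of a coordinate subspace orthogonal to $\Pi$.

Such a partition is obtained by the usual downward induction on dimension. At each stage, cell decomposition and Proposition 3(iii) give these properties after a closed set of smaller dimension is removed. The last property can be achieved because the projection along $\Pi$ has finite fibers on $Z$.

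*Step 2 (the holes).* We construct disjoint semialgebraic sets $W_j$ such that $W_j\cap Z=S_j$ and $W_1\cup\dots\cup W_j$ is closed. Write $S_j=\{x(s)=(s,\gamma(s))\mid s\in U\}$, where $U\subset\mathbb R^d$ is open. The remaining coordinates are $(z,t,u)$, with $z\in\mathbb R^k$ and $k=n-d-2\ge1$. Put
$$\varepsilon(s)=\tfrac14\min\{1,\operatorname{dist}(x(s),W_1\cup\dots\cup W_{j-1})\}>0.$$
By Lemma 5(ii), choose a positive semialgebraic $C^1$ function $r$ with $r(s)\le\min\{\varepsilon(s)^2,\lambda(x(s))/2\}$. Then
$$\delta(s,t)=\min_{|u|\le r(s)t}\operatorname{dist}\big(x(s)+r(s)te_t+ue_u,\ Z\big)$$
is positive and continuous on $U\times(0,1]$. Lemma 5(i) gives $\delta(s,t)\ge\delta_0(s)t^N$.

Use the model with this $N$, taking $q=1$ if $S_j\subset E$ and $q=2$ otherwise. Let $C$ be its constant from Lemma 10. Choose a positive semialgebraic $C^1$ function $b$ with
$$b\le r,\qquad b<\delta_0,\qquad 2|\nabla b|+2Cb\,\frac{1+|\nabla r|}{r}\le\varepsilon.\tag{15}$$
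Define the $C^1$ diffeomorphism
$$\Phi(s,z,t,u)=\big(s,\ \gamma(s)+(b(s)z,r(s)t,b(s)u)\big)$$
of $U\times\mathbb R^{k+2}$, and put
$$W_j=\Phi(U\times W),\qquad A_j=\mathbb R^n\setminus\Phi(U\times H).$$
By (13) and (15), $W_j\cap Z=S_j$. A point $y\in W_j$ over $s$ satisfies
$$|y-x(s)|\le3\varepsilon(s)^2,\qquad \varepsilon(s)\le\operatorname{dist}(y,W_l)\quad(l<j).\tag{16}$$
Hence $W_j$ misses the earlier sets. Its closure adds only points of earlier strata, since $\varepsilon(s)\to0$ when $x(s)$ approaches such a point. This completes the induction.

The Clarke normals to $A_j$ at a point $y=\Phi(s,z,t,u)\in A_j\cap W_j$ are
$$\xi=(-D\gamma^{T}\eta,\ \eta)-\Big((\langle p,z\rangle+\sigma u)\frac{\nabla b}{b}+\tau t\frac{\nabla r}{r},\ 0\Big),\qquad \eta=\Big(\frac pb,\frac\tau r,\frac\sigma b\Big),\tag{17}$$
where $(p,\tau,\sigma)\in\overline N_X(z,t,u)$. The first term is normal to $S_j$ at $x(s)$, and $|p|+|\sigma|\le2b|\xi|$. Lemma 10(i) and (15) therefore give
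$$\operatorname{dist}(\xi,N_{S_j}(x(s)))\le\varepsilon(s)|\xi|,\qquad|\langle\xi,e_t\rangle|\le\varepsilon(s)|\xi|.\tag{18}$$
For $x\in S_j$, Lemma 10(ii) gives
$$\overline N_{A_j}(x)=V(x):=N_{S_j}(x)\cap e_t^\perp.\tag{19}$$

*Step 3 (the cones of the intersection).* Let $A=\bigcap_jA_j$. It is closed, semialgebraic, and contains $Z$. Near a point outside $Z$, it coincides with the whole space or with a single diffeomorphic copy of $U\times X$ away from $U\times\{0\}$. Hence $D(A)\subset Z$ by Lemma 10.

Fix $x\in S_l$. The sets $W_j$ with $j<l$ miss a neighborhood of $x$. For $j>l$, (16), (18), and Whitney's condition give
$$\limsup_{y\to x,\ y\in A_j\cap W_j}\overline N_{A_j}(y)\subset V(x).\tag{20}$$

A point $y\in A_l\setminus A$ near $x$ lies in some $W_j$ with $j>l$. By (16), it is within $3|y-x|^2$ of $Z\subset A$. Thus $A$ and $A_l$ have the same tangent cone at $x$. Consequently, $\widehat N_A=\widehat N_{A_j}$ on $A\cap W_j=A_j\cap W_j$ for every $j$.

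Outside these sets the normals vanish, so (19) and (20) yield
$$N_{A_l}(x)\subset N_A(x)\subset V(x).$$
Hence $\overline N_A(x)=V(x)$, and $\overline N_A=\overline N_{A_j}$ on every $A\cap W_j$. Applying (20) again, we see that robustness at $x$ is decided by sequences in $W_l$ alone. By (17) and Lemma 10(iii), it fails exactly when $q=1$. Thus $D(A)=E$.

*Sufficiency in* (ii). Apply Steps 1 and 2 to $E\times\{0\}\subset\mathbb R^{n+1}$. Take $u$ to be the last coordinate, and choose $e_t\in\mathbb R^n$ by Proposition 3(ii) for $\operatorname{cl}E$. The $u$-component of each $\gamma$ vanishes; let $\gamma'$ denote its other components. Define
$$\phi_j\big(s,\gamma'(s)+(b(s)z,r(s)t)\big)=b(s)\mu_+(z,t),$$
and $\phi_j=0$ elsewhere. Since $b\le\varepsilon^2$, this function tends to zero at the earlier strata and is continuous. The sets $\{\phi_j>0\}\times\{0\}\subset W_j$ are disjoint. Therefore $\phi=\sum_j\phi_j$ is continuous and semialgebraic, with $\operatorname{epi}\phi=\bigcap_j\operatorname{epi}\phi_j$.

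Repeat Step 3 with $X^+$ in place of $X$, with $A_j=\operatorname{epi}\phi_j$, and with $V(x)$ replaced by $\{\xi\in V(x)\mid\langle\xi,e_u\rangle\le0\}$. Formulas (17)–(20) remain valid, since normals to epigraphs have nonpositive last coordinate. Outside the sets $W_j$, the only normals are nonnegative multiples of $-e_u$, which are already regular normals at every point of $Z$. We obtain $D(\operatorname{epi}\phi)=E\times\{0\}$, so $D(\phi)\subset E$.

At a point of $E\times\{0\}$, the additional limit normal supplied by Lemma 10(iii) has negative last coordinate. Normalizing it as in (4) gives $E\subset D(\phi)$. □

Finally, we return to the lower level value function of GSIP.

**Corollary 12** (lower level value functions). *Let $n\ge2$, and consider the systems (3) whose value function $\phi$ is finite and continuous on $\mathbb R^n$.*

(i) *For $C^\infty$ data $g,v$, the possible sets $D(\phi)$ are exactly the $G_{\delta\sigma}$ sets. The possible Clarke critical sets $\{x\mid0\in\overline\partial\phi(x)\}$ are exactly the $F_{\sigma\delta}$ sets. All of them occur with $m=1$ and a continuous single-valued index mapping $Y$.*

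(ii) *For polynomial data and arbitrary $m$, the possible sets $D(\phi)$ are exactly the semialgebraic sets of dimension at most $n-2$.*

*Proof.* (i) The graph of a continuous $\phi$ is closed, so it is the zero set of a smooth function $v\ge0$. With $g(x,y)=y$, we get $Y(x)=\{\phi(x)\}$ and the value function $\phi$. The first assertion now follows from Theorem 8.

By (5), the Clarke critical set is $\bigcap_kJ(B(0,1/k))$, an $F_{\sigma\delta}$ set. Conversely, apply Theorem 8 to the complement of a given $F_{\sigma\delta}$ set. By (8), the function $\phi(x)-x_1$ has the given set as its Clarke critical set.

(ii) Polynomial data give a semialgebraic value function. Conversely, every semialgebraic set is a projection of a real algebraic set. The graph of a continuous semialgebraic $\phi$ is therefore the projection to $(x,y_1)$ of a set $\{R(x,y)=0\}$ with $R$ a polynomial. Take $v=R^2$ and $g=y_1$, and apply Theorem 11(ii). □

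Thus smooth data and a unique, continuously varying lower level solution do not guarantee robustness of $\overline\partial\phi$ at even one point.
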